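\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Regularity of time series of any rank]{A necessary and sufficient eigenvector condition for the regularity of stationary time series of any rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Szabados showed that a multidimensional stationary time series is regular if its spectral density has constant rank, log-integrable nonzero eigenvalues, and orthonormal eigenvectors in $H^\infty$. He asked whether the last condition is necessary. We prove that a series is regular if and only if it has a spectral density lying within a factor $1+\eps$, in the order of non-negative operators, of a density with these three properties and the same eigenvalues. Here $\eps$ is any prescribed function of the frequency with values in $(0,1]$ and integrable logarithm. The theorem holds for square integrable series in a separable Hilbert space, also when the rank is infinite. For almost every finite moving average of positive order and rank at least two, the integrability of $\log\eps$ cannot be relaxed, so the exact condition is not necessary. As an application, every regular series has regular low rank approximations whose error is within a factor $1+\eps$ of the optimum, for all ranks at once and at almost every frequency.
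\end{abstract}

\maketitle

\section{Introduction}\label{se:intro}

Let $\X_t$, $t\in\ZZ$, be a nonzero weakly stationary time series with values in a separable complex Hilbert space $\HH$ of dimension $d\le\infty$, with $\E\X_t=0$ and $\E\|\X_t\|^2<\infty$. The case $d=\infty$ is that of functional time series. The \emph{past until time $n$} is
\[
H_n^-:=\overline{\mathrm{span}}\,\{\langle\X_t,x\rangle : t\le n,\ x\in\HH\}.
\]
The series is \emph{regular} if $\bigcap_n H_n^-=\{0\}$, and \emph{singular} if $H_n^-$ does not depend on $n$.

We identify a frequency $\omega\in(-\pi,\pi]$ with the point $z=e^{-i\omega}$ of the unit circle $T$ and put $dm=d\omega/2\pi$. Functions on $T$ are always measurable, and relations between them hold almost everywhere. A \emph{spectral density} of $\{\X_t\}$ is a function $f$, whose values are non-negative operators, such that $\tr f\in L^1$ and
\[
\E(\X_{t+h}\X_t^*)=\int e^{ih\omega}f\,dm,\qquad h\in\ZZ .
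\]
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. If $f$ has constant rank $r\le\infty$, we write
\begin{equation}\label{eq:eig}
f=\sum_{j=1}^r\lambda_ju_ju_j^*=U\Lambda U^*,\qquad U=[u_1,u_2,\dots],\quad \Lambda=\diag[\lambda_1,\lambda_2,\dots],
\end{equation}
with $r$ orthonormal eigenvectors $u_j$.

A bounded vector or operator valued function belongs to $H^\infty$ if the Fourier series of its coordinates contain only non-negative powers of $z$. These are the bounded causal filters. The space $H^2$ is defined likewise, and $g(0)=\int g\,dm$ is the value of such a function at the centre of the unit disc $D$. An $H^\infty$ function is \emph{inner} if its values are isometries, that is, if its columns are orthonormal. We use the following scalar facts freely, see Nikolski (2019). A nonzero $H^p$ function has log-integrable modulus and is the product of an inner and an outer function. Every log-integrable positive function is the modulus of an outer function. If the quotient of an $H^p$ function by an outer function is bounded on $T$, then it is in $H^\infty$ (Smirnov's theorem).

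Every regular series has a density of constant rank. When $r=d<\infty$, the only further condition is $\log\det f\in L^1$, by Kolmogorov (1941) for $d=1$ and by Wiener and Masani (1957) in general. When $r<d<\infty$, there are two classical criteria. The one in Rozanov (1967) asks that certain ratios of minors of $f$ be in the Nevanlinna class. The one of Helson and Lowdenslager (1961) says that the series is regular if and only if $\log\det\Lambda\in L^1$ and the range of $f$ is spanned by the columns of an inner matrix.

For infinite rank, conditions on the eigenvalues and on the closed range no longer suffice, see Subsection~\ref{sse:ex}. Such phenomena go back to Lax (1963) and Douglas (1966a). The factorization theorem of Devinatz (1961) needs an invertible density, so it does not apply to trace class densities when $d=\infty$. What is available are comparison theorems, as in Douglas (1966a), and Rozanov's criterion in terms of analytic functions with values in the range of $f^{1/2}$, see Rozanov (1977) and Miamee and Salehi (1974). These criteria do not describe the eigenvectors, on which principal component analysis is built.

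Szabados (2020, Theorem 2.2) proved that for $d<\infty$ the following conditions together imply regularity:
\begin{itemize}
\item[(1)] $\{\X_t\}$ has a spectral density $f$ of constant rank $r$;
\item[(2)] $\log\lambda_j\in L^1$ for every integer $j\le r$;
\item[(3)] $U$ in \eqref{eq:eig} can be chosen inner.
\end{itemize}
He deduced that under (1)--(3) the optimal low rank approximations of Brillinger (1981, Chapter 9) are regular. He asked whether (3) is necessary, and the question is repeated in Szabados (2023).

Our purpose is to turn this theorem into a characterization, valid for all $r\le d\le\infty$. We replace (3) by
\begin{itemize}
\item[(3$'$)] there are an inner $W$ with $r$ columns and a function $\kappa\ge1$ with $\log\kappa\in L^1$ such that
\begin{equation}\label{eq:comp}
\kappa^{-1}f\le W\Lambda W^*\le\kappa f .
\end{equation}
\end{itemize}
Condition (3) is the case $\kappa=1$. Call a function $\eps:T\to(0,1]$ a \emph{tolerance} if $\log\eps\in L^1$. Theorem~\ref{th:main} says that (1), (2), (3$'$) are necessary and sufficient for regularity, and that one may take $\kappa=1+\eps$ with any tolerance $\eps$. For almost every finite moving average of positive order and rank at least two, no function $\eps$ with $\int\log\eps\,dm=-\infty$ is possible (Proposition~\ref{pr:sharp}). So the answer to Szabados's question is negative, and the margin by which (3) fails is determined exactly. For $r=\infty$ we also find the weakest substitute for (3) that involves the eigenvectors alone (Theorem~\ref{th:frames}). Section~\ref{se:low} removes (3) from the low rank application, at the price of a factor $1+\eps$.

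The sufficiency of (3$'$) follows quickly from Rozanov's criterion. For finite rank, its necessity with $\kappa=\lambda_1/\lambda_r$ is the theorem of Helson and Lowdenslager. The new part is necessity with $\kappa$ close to $1$, and necessity in infinite rank. Like the classical criteria, ours is structural and is not a finite test.

The method builds on Douglas and Rudin (1969), who approximated unimodular functions uniformly by quotients of inner functions. Matrix and operator versions are due to Barclay (2009) and to Kumar, Rastogi, and Tripathi (2024). We borrow the annulus construction of Douglas and Rudin. From Bourgain (1986) and Barclay we take the idea of making successive corrections while keeping the inner denominators under control. We need more than uniform approximation, because the permitted error depends on the frequency, it is measured relative to $f$, and infinitely many columns have to stay exactly orthonormal.

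\section{Regular processes of arbitrary rank}\label{se:reg}

The idea is to move the eigenvectors into $H^\infty$ by a rotation that is small relative to $f$. Let $\phi\in H^\infty$ have as values operators from a separable Hilbert space $\KK$ to $\HH$, with $\|\phi\|\le1$. At each frequency, for an operator $B$ into $\HH$ put
\[
N(B):=\inf\{c\ge0: BB^*\le c^2\phi\phi^*\}\in[0,\infty].
\]
A vector is regarded as an operator on $\CC$. The inequality in this definition means that $\|B^*x\|\le c\|\phi^*x\|$ for all $x$. By the lemma of Douglas (1966b), it holds exactly when $B=\phi B_0$ with $\|B_0\|\le c$. Thus $N$ is subadditive and lower semicontinuous in the operator norm, and
\begin{equation}\label{eq:N}
\|B\|\le N(B),\qquad N(BC)\le N(B)\,\|C\| .
\end{equation}
Our main tool is the next proposition, proved in Subsection~\ref{sse:rot}.

\begin{pro}\label{pr:rot}
Let $u_1,u_2,\dots$ be a finite or infinite sequence of pointwise orthonormal $\HH$-valued functions with $\log N(u_j)\in L^1$ for each $j$. For every tolerance $\eps$ there are a function $Q$, whose values are unitary operators on $\HH$, and scalar functions $a_j$ with $|a_j|=1$, such that
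\[
N(Q-I)\le\eps\qquad\text{and}\qquad a_jQu_j\in H^\infty\ \text{ for all }j .
\]
\end{pro}

We begin with necessary conditions. Part (a) below is classical for $d<\infty$, compare Szabados (2020, Theorem 2.1), and the same argument works in general.

\begin{thm}\label{th:nec}
Let $\{\X_t\}$ be regular, $d\le\infty$.
\begin{itemize}
\item[(a)] Conditions (1) and (2) hold.
\item[(b)] For every tolerance $\eps$ there are a unitary valued $Q$ and $A=\diag[a_1,a_2,\dots]$ with $|a_j|=1$, such that $W:=QUA$ is inner and
\[
(Q-I)(Q-I)^*\le\eps^2f/\lambda_1 .
\]
In particular, $\|W-UA\|\le\eps$ and
\begin{equation}\label{eq:two}
(1-\eps)^2f\le W\Lambda W^*\le(1+\eps)^2f .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Take an orthonormal basis $(\xi_0^k)_k$ of $H_0^-\ominus H_{-1}^-$. By regularity its shifts $\xi_t^k$, $t\le0$, form an orthonormal basis of $H_0^-$. This gives the Wold representation $\X_t=\sum_{j\ge0}b(j)\xi_{t-j}$, where $\sum_j\|b(j)\|_F^2=\E\|\X_0\|^2$ and $\|\cdot\|_F$ is the Hilbert--Schmidt norm. Hence $f=\Phi\Phi^*$ is a spectral density, where $\Phi=\sum_{j\ge0}b(j)z^j$.

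Every $j\times j$ minor $M$ of $\Phi$, in fixed orthonormal bases, belongs to $H^{2/j}$. So either $M\equiv0$ or $\log|M|\in L^1$. There are countably many minors, so the rank is constant. For $j\le r$ some such $M$ is nonzero, and
\[
|M|^2\le\lambda_1\cdots\lambda_j\le\lambda_j(\tr f)^{j-1},\qquad \lambda_j\le\tr f .
\]
This proves (a).

Let $o$ be outer with $|o|^2=\lambda_1$, and put $\phi=\Phi/o$. Then $\|\phi\|=1$, so $\phi\in H^\infty$ by Smirnov's theorem. Since $\phi\phi^*=f/\lambda_1$, we have $N(u_j)=(\lambda_1/\lambda_j)^{1/2}$, and Proposition~\ref{pr:rot} gives $Q$ and $A$. Finally, $W\Lambda W^*=QfQ^*$, and for every $x\in\HH$,
\[
\big|\,\|\phi^*Q^*x\|-\|\phi^*x\|\,\big|\le\|(Q-I)^*x\|\le\eps\|\phi^*x\| .
\]
This is \eqref{eq:two}.
\end{proof}

For the converse we pass to the frequency domain. Let $\mathcal R(\omega)$ be the closure of the range of $f(\omega)$. The map $\langle\X_t,x\rangle\mapsto z^tf^{1/2}x$ extends to a conjugate-linear isometry which takes $H_n^-$ onto
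\[
\mathcal M_n:=\overline{\mathrm{span}}\,\{z^tf^{1/2}x: t\le n,\ x\in\HH\}\subset L^2(\HH).
\]
Elements of $\mathcal M_n$ take their values in $\mathcal R$. The next lemma is the sufficiency part of Rozanov's criterion, in the form that we need.

\begin{lem}\label{le:dual}
Let $\{\X_t\}$ have density $f$. Suppose that $y_1,y_2,\dots$ are functions whose values span a dense subspace of $\mathcal R(\omega)$ for a.e.\ $\omega$, that $\log^+\|y_i\|\in L^1$, and that $f^{1/2}y_i\in H^\infty$. Then $\{\X_t\}$ is regular.
\end{lem}

\begin{proof}
Multiplying $y_i$ by an outer function of modulus $(1+\|y_i\|)^{-1}$, we may assume that it is bounded. For $t<s$ we have in $L^2(\HH)$
\[
\langle z^tf^{1/2}x,z^sy_i\rangle=\langle z^tx,z^sf^{1/2}y_i\rangle=0 .
\]
So any $y\in\bigcap_n\mathcal M_n$ is orthogonal to $z^sy_i$ for all $s\in\ZZ$. Hence $y(\omega)\perp y_i(\omega)$ a.e.\ for all $i$, and $y=0$.
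\end{proof}

\begin{thm}\label{th:main}
A time series $\{\X_t\}$ of dimension $d\le\infty$ is regular if and only if (1), (2), and (3$'$) hold for some $r$, $1\le r\le d$. In that case (3$'$) holds with $\kappa=1+\eps$ for every tolerance $\eps$.
\end{thm}

\begin{proof}
If the series is regular, apply Theorem~\ref{th:nec} with $\eps/4$, and note that $(1+\eps/4)^2\le1+\eps$ and $(1-\eps/4)^2\ge(1+\eps)^{-1}$.

Conversely, assume (1), (2), (3$'$), and let $w_j$ be the columns of $W$. By \eqref{eq:comp} and Douglas's lemma, at a.e.\ frequency there are bounded operators $B$ and $C$ such that
\[
W\Lambda^{1/2}=f^{1/2}B,\qquad f^{1/2}=W\Lambda^{1/2}C,
\]
where $\|B\|^2\le\kappa$ and $B$ maps into $\mathcal R$. Then $f^{1/2}=f^{1/2}BC$. As $f^{1/2}$ is injective on $\mathcal R$, the operator $BC$ is the identity on $\mathcal R$, so $B$ maps onto $\mathcal R$. The columns of $B$ are $\lambda_j^{1/2}y_j$, where $y_j:=f^{-1/2}w_j$. Thus the $y_j$ span a dense subspace of $\mathcal R$, $\|y_j\|^2\le\kappa/\lambda_j$, and $f^{1/2}y_j=w_j\in H^\infty$. Lemma~\ref{le:dual} applies.
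\end{proof}

\begin{rem}
Szabados's theorem is the sufficiency part with $d<\infty$ and $\kappa=1$. If $r<\infty$, any inner $W$ whose columns span the range of $f$ satisfies \eqref{eq:comp} with $\kappa=\lambda_1/\lambda_r$, and we recover the Helson--Lowdenslager criterion. For $r=\infty$ this argument is not available, since $\lambda_j\to0$.
\end{rem}

\subsection{Construction of the rotation}\label{sse:rot}

The first two lemmas are versions of the Douglas--Rudin theorem with a variable error. They also say that data which are small in measure need only small corrections. This will make the infinite construction converge. Note that for scalar inner functions, $\theta_n(0)\to1$ is equivalent to $\theta_n\to1$ in $L^2$.

\begin{lem}\label{le:real}
Let $\eps$ be a tolerance and let $h_n:T\to[-1,1]$ tend to $0$ in measure. There are real functions $x_n$ and scalar inner functions $\theta_n$ such that
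\[
|h_n-x_n|\le\eps,\qquad\theta_nx_n\in H^\infty,
\]
and $x_n\to0$, $\theta_n\to1$ in $L^2$.
\end{lem}

\begin{proof}
For a bounded real function $x$ define
\[
c(x):=\inf\{-\log|g(0)| : g\in H^\infty,\ |g|\le1,\ gx\in H^\infty\}\in[0,\infty].
\]
By Smirnov's theorem $g$ may be replaced by its inner factor, so inner functions give the same infimum. Clearly $c(tx)\le c(x)$ for real $t$, and $c(x+y)\le c(x)+c(y)$. By weak$^*$ compactness of the unit ball of $H^\infty$, the functional $c$ is lower semicontinuous under uniform convergence.

\emph{Indicators.} We claim that there is an absolute constant $K$ such that each measurable $E\subset T$ admits a real function $h_E$ with
\begin{equation}\label{eq:hE}
|h_E-1_E|\le\tfrac18,\qquad\|h_E\|_2^2\le Km(E),\qquad c(h_E)\le Km(E).
\end{equation}
Let $F$ map an annulus $1<|\zeta|<R$ conformally onto the Riemann sphere slit along $[-\frac18,\frac18]$ and $[\frac78,\frac98]$, the inner circle corresponding to the first slit. The map is continuous up to the boundary. By reflection it is meromorphic near the closed annulus, where it has just one pole $p$, which is simple and interior. The value $0$ is taken at two points of the inner circle, one for each side of the slit. At most one of them has the same argument as $p$. After a rotation we therefore have $F(1)=0$ and $p\notin[1,R]$.

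Let $G$ be the outer function with $|G|=R$ on $E$, $|G|=1$ off $E$, and $G(0)=R^{m(E)}$. Then $1\le|G|\le R$ in $D$, and
\[
\|G-G(0)\|_2^2\le\|G-1\|_2^2=(R^2-1)m(E)+2-2G(0)\le(R^2-1)m(E).
\]
Put $h_E=F\circ G$ on $T$. The first inequality in \eqref{eq:hE} is clear. The second holds because $|F(\zeta)|\le\mathrm{const}\,|\zeta-1|$ on both circles. Since $(\zeta-p)F(\zeta)$ is holomorphic near the closed annulus, $(G-p)h_E\in H^\infty$. So $\theta h_E\in H^\infty$ for the inner factor $\theta$ of $G-p$. By Jensen's inequality,
\[
-\log|\theta(0)|=\int\log\frac{|G-p|}{|G(0)-p|}\,dm\le\frac12\log\Big(1+\frac{\|G-G(0)\|_2^2}{|G(0)-p|^2}\Big).
\]
As $G(0)\in[1,R]$ stays away from $p$, the third inequality follows.

\emph{Successive corrections.} Let $h:T\to[-1,1]$. Put $t_k=(3/4)^k$ and $T_k=\{\eps<5t_k\}$ for $k\ge0$. These sets decrease from $T_0=T$ to the empty set, and $\sum_km(T_k)<\infty$ because $\log\eps\in L^1$. Starting from $s_0=h$, define
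\[
E_k^\pm=T_k\cap\{\pm s_k>t_k/2\},\qquad y_k=\tfrac12t_k\big(h_{E_k^+}-h_{E_k^-}\big),\qquad s_{k+1}=s_k-y_k .
\]
Then $|y_k|\le t_k$ on $T$. If $|s_k|\le t_k$ on $T_k$, then $|s_{k+1}|\le t_k/2+t_k/8\le t_{k+1}$ on $T_k$. By induction this holds for all $k$.

The series $x=\sum_ky_k$ converges uniformly. At a given point, let $k\ge1$ be the first index for which the point is not in $T_k$. There we have
\[
|h-x|\le|s_k|+\sum_{j\ge k}|y_j|\le5t_k\le\eps .
\]
Moreover, by \eqref{eq:hE} and the properties of $c$,
\begin{equation}\label{eq:cost}
c(x)\le K\sum_km(E_k^+\cup E_k^-)\le K\sum_km(T_k)<\infty .
\end{equation}

Apply this construction to $h=h_n$, call the result $x_n$, and let $n\to\infty$. If $s_k\to0$ in measure for a fixed $k$, then $m(E_k^\pm)\to0$, so $\|y_k\|_2\to0$, and so $s_{k+1}\to0$ in measure. Thus these limits hold for every $k$. The summable bounds $t_k$ and $m(T_k)$ do not depend on $n$. Hence $\|x_n\|_2\to0$, and $c(x_n)\to0$ by \eqref{eq:cost}. The latter gives inner functions $\theta_n$ with $\theta_nx_n\in H^\infty$ and $\theta_n(0)\to1$.
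\end{proof}

\begin{lem}\label{le:unit}
Let $\eps$ be a tolerance, let $k<\infty$, and let $S_n$ be $k\times k$ unitary valued functions tending to $I$ in measure. There are scalar inner functions $\theta_n$ and $k\times k$ inner functions $\Xi_n$ such that $\|\Xi_n-\theta_nS_n\|\le\eps$, and $\Xi_n\to I$ in $L^2$.
\end{lem}

\begin{proof}
The Cayley transform
\[
\mathcal C(M)=(I+iM)(I-iM)^{-1}=2(I-iM)^{-1}-I
\]
maps self-adjoint matrices to unitary ones, with Lipschitz constant $2$. Put $M_n=\tan(\frac14\arg S_n)$, with the argument in $(-\pi,\pi]$. Then $S_n=\mathcal C(M_n)^2$, $\|M_n\|\le1$, and $M_n\to0$ in measure.

Apply Lemma~\ref{le:real}, with tolerance $\eps/(8k)$, to the $k^2$ real coordinates of $M_n$, and multiply the inner functions obtained. We get self-adjoint $M_n'$ and scalar inner $\tau_n$ such that
\[
\|M_n'-M_n\|\le\eps/4,\qquad\tau_nM_n'\in H^\infty,
\]
and $M_n'\to0$, $\tau_n\to1$ in $L^2$. So $S_n':=\mathcal C(M_n')^2$ is unitary, $\|S_n'-S_n\|\le\eps$, and $S_n'\to I$ in $L^2$.

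The function $b_n=\det(\tau_nI-i\tau_nM_n')$ is a nonzero element of $H^\infty$, and $b_n\mathcal C(M_n')\in H^\infty$ by Cramer's rule. Let $\beta_n$ be the inner factor of $b_n$, normalized by $\beta_n(0)\ge0$. By Smirnov's theorem $\beta_n\mathcal C(M_n')\in H^\infty$. Since $b_n\to1$ boundedly in measure, $\beta_n(0)\ge|b_n(0)|/\|b_n\|_1\to1$. Take $\theta_n=\beta_n^2$ and $\Xi_n=\theta_nS_n'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rot}]
We use \eqref{eq:N} throughout. In particular, $N(Y)\ge1$ for an isometry $Y$.

\emph{Step 1: one vector. If $\|y\|=1$, $\log N(y)\in L^1$, and $\eta$ is a tolerance, then $N(v-\alpha y)\le\eta$ for some $v\in H^\infty$ and some scalar function $\alpha$ with $|\alpha|=1$.}

Let $b=\lim_{s\downarrow0}\phi^*(\phi\phi^*+sI)^{-1}y$ be the shortest solution of $\phi b=y$, so that $\|b\|=N(y)$. The function $\delta=\eta/(2\|b\|)$ is a tolerance. Take a dense sequence $c_1,c_2,\dots$ in the unit sphere of $\KK$, and partition $T$ into sets $E_i$ such that $b/\|b\|$ is within $\delta$ of $c_i$ on $E_i$.

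Let $g_i$ be outer, with modulus $1$ on $E_i$ and $2^{-i}\delta$ elsewhere. Since $\sum_i|g_i|\le2$, the function $g=\sum_ig_ic_i$ is in $H^\infty$. On $E_i$ it is within $2\delta$ of $g_ib/\|b\|$. Let $o$ be outer with $|o|=\|b\|$. Put $v=o\phi g$, and put $\alpha=g_io/|o|$ on $E_i$. Then
\[
v-\alpha y=o\,\phi\,(g-g_ib/\|b\|)\quad\text{on }E_i,
\]
so $N(v-\alpha y)\le\eta$. In particular $\|v\|\le2$, and $v\in H^\infty$ by Smirnov's theorem.

\emph{Step 2: adding a column. Let $Y=[W,y]$ be isometry valued, where $W$ is inner with $n\ge0$ columns, and let $\rho:=N(Y)$ be log-integrable. Let $\eta$ be a tolerance and $\gamma>0$ a number. Then there are an inner $W'$ with $n+1$ columns and a diagonal unitary valued $A$ such that $N(W'A-Y)\le\eta$, and each of the first $n$ columns of $W'$ is within $\gamma$, in $L^2$, of the corresponding column of $W$.}

Put $\delta=\eta/(7\rho)$. For $\ell=1,2,\dots$, Step 1 gives $v_\ell$ and $\alpha_\ell$ with $N(v_\ell-\alpha_\ell y)\le\delta/\ell$. Set
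\[
V_\ell=[W,v_\ell]\in H^\infty,\qquad Y_\ell=[W,\alpha_\ell y],\qquad G_\ell=V_\ell^*V_\ell .
\]
Then $\|G_\ell-I\|\le3\delta/\ell\le\frac12$, and hence $\|G_\ell^{-1/2}-I\|\le3\delta/\ell$. The isometry $Z_\ell=V_\ell G_\ell^{-1/2}$ therefore satisfies
\[
N(Z_\ell-Y_\ell)\le2\delta+3\rho\delta\le5\rho\delta,\qquad N(Z_\ell)\le2\rho .
\]

By the factorization theorem of Wiener and Masani (1957), a positive definite matrix function that is bounded and has a bounded inverse equals $O^*O$ for some $O$ with $O,O^{-1}\in H^\infty$ and $O(0)$ positive definite. Let $O_\ell$ be this factor of $G_\ell$. The supremum norms of $O_\ell$ and $O_\ell^{-1}$ tend to $1$, and they bound the norms of $O_\ell(0)$ and $O_\ell(0)^{-1}$. So $O_\ell(0)\to I$, and
\[
\int\|O_\ell-O_\ell(0)\|_F^2\,dm=\int\tr G_\ell\,dm-\|O_\ell(0)\|_F^2\to0 .
\]
Thus the unitary matrices $S_\ell=O_\ell G_\ell^{-1/2}$ tend to $I$ in measure.

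Take $\theta_\ell$ and $\Xi_\ell$ from Lemma~\ref{le:unit}, with tolerance $\delta$, and define
\[
W'_\ell:=V_\ell O_\ell^{-1}\Xi_\ell=Z_\ell S_\ell^*\Xi_\ell .
\]
The first expression shows that $W_\ell'\in H^\infty$ and that $W_\ell'-V_\ell\to0$ in $L^2$. The second shows that $W_\ell'$ is an isometry and that $N(W_\ell'-\theta_\ell Z_\ell)\le2\rho\delta$. Hence $N(W_\ell'-\theta_\ell Y_\ell)\le7\rho\delta=\eta$. For large $\ell$ we may take $W'=W'_\ell$ and $A=\bar\theta_\ell\diag[1,\dots,1,\bar\alpha_\ell]$.

\emph{Step 3: extension to a rotation. Let $Y,Y':\CC^k\to\HH$ be isometries with $N(Y)=\rho$ and $N(Y'-Y)\le\eta\le\frac14$. There is a unitary $P$, depending continuously on $Y$ and $Y'$, such that $PY=Y'$ and $N(P-I)\le7\rho\eta$.}

Put $\Delta=Y'-Y$, $\Pi=I-YY^*$, and $B=Y'Y^*+(I-Y'Y'^*)\Pi$. Since $Y^*\Pi=0$,
\[
B-I=\Delta Y^*-Y'\Delta^*\Pi,\qquad B^*B=I-LL^*,\quad\text{where }L:=\Pi Y'=\Delta-YY^*\Delta .
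\]
So $\|B-I\|\le2\eta<1$, $N(B-I)\le3\rho\eta$, $\|L\|\le\eta$, and $N(L)\le2\rho\eta$. Write
\[
M:=(B^*B)^{-1/2}=I+LL^*\psi(LL^*),\qquad\psi(t)=\big((1-t)^{-1/2}-1\big)/t .
\]
As $0\le\psi\le1$ on $[0,\frac12]$, we have $\|M\|\le2$ and $N(M-I)\le2\rho\eta^2\le\rho\eta$. Also $MY=Y$, because $L^*Y=0$. Since $B$ is invertible, $P=BM$ is unitary. It satisfies $PY=BY=Y'$, and the identity $P-I=(B-I)M+(M-I)$ gives the bound.

\emph{Step 4: induction.} We construct unitary valued $Q_n$ and inner $W_n=[w_{1,n},\dots,w_{n,n}]$ such that $N(Q_n-I)\le(1-2^{-n})\eps$ and each $w_{j,n}$ is a unimodular multiple of $Q_nu_j$. Start with $Q_0=I$ and no columns.

Given $Q_n$ and $W_n$, the matrix $Y=[W_n,Q_nu_{n+1}]$ is an isometry. The function $\rho=N(Y)$ is log-integrable, because $1\le\rho\le\sum_{j\le n+1}(N(u_j)+1)$. Apply Step 2 with $\eta=2^{-n-1}\eps/(7\rho)$ and $\gamma=2^{-n}$, and then Step 3 with $Y'=W'A$. Put $W_{n+1}=W'$ and $Q_{n+1}=PQ_n$. The columns of $W_{n+1}$ have the required form, and
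\[
N(Q_{n+1}-Q_n)\le2^{-n-1}\eps,\qquad\|w_{j,n+1}-w_{j,n}\|_2\le2^{-n}\quad(j\le n).
\]

If there are finitely many $u_j$, we stop after the last one. Otherwise $Q_n$ converges in the operator norm to a unitary $Q$ with $N(Q-I)\le\eps$, and $w_{j,n}$ converges in $H^2$ to some $w_j$. Passing to an a.e.\ convergent subsequence, we get $w_j=a_jQu_j$ with $|a_j|=1$. So $w_j$ is bounded, and $w_j\in H^\infty$.
\end{proof}

\subsection{Classification of eigenvector systems}\label{sse:frames}

Condition (3$'$) involves the eigenvalues, while (3) does not. It is natural to ask which eigenvector systems give a regular series for \emph{all} eigenvalues satisfying (2). For $r<\infty$ the Helson--Lowdenslager criterion gives the answer. Here is the answer for $r=\infty$.

\begin{thm}\label{th:frames}
Let $u_1,u_2,\dots$ be an infinite sequence of pointwise orthonormal functions, and let $\mathcal V_n(\omega)$ be the span of $u_1(\omega),\dots,u_n(\omega)$. The following are equivalent.
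\begin{itemize}
\item[(a)] Every time series with a density $\sum_j\lambda_ju_ju_j^*$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\log\lambda_j\in L^1$, is regular.
\item[(b)] The same holds whenever the $\lambda_j$ are constants.
\item[(c)] There are $v_1,v_2,\ldots\in H^\infty$ and integers $n_i$ with $v_i\in\mathcal V_{n_i}$, such that for a.e.\ $\omega$ each $u_j(\omega)$ is a finite linear combination of the $v_i(\omega)$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (c), and put $y_i=f^{-1/2}v_i$. Then $\|y_i\|\le\|v_i\|\lambda_{n_i}^{-1/2}$, and the span of the $y_i(\omega)$ contains every $u_j(\omega)$. So Lemma~\ref{le:dual} gives (a). Clearly (a) implies (b). We now assume that (c) fails and show that (b) fails.

Let $\mathcal A_n$ be the space of those $v\in H^2(\HH)$ that take values in $\mathcal V_n$. Choose a countable dense subset of $\mathcal A_n$, and let $\mathcal S_n(\omega)$ be the span of its values at $\omega$. Every member of $\mathcal A_n$ takes values in $\mathcal S_n$, so $\mathcal S_n\subset\mathcal S_{n+1}$. Multiplication by outer functions makes the chosen functions bounded without changing these spans. Since (c) fails, there are an index $k$ and a set $E$ of positive measure on which $u_k\notin\mathcal S:=\bigcup_n\mathcal S_n$.

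Put $\mathcal D_n=\mathcal S\cap\mathcal V_n$, and let $P_n$ be the orthogonal projection onto $\mathcal V_n$. These finite dimensional spaces depend measurably on $\omega$. Since $\mathcal D_{n+1}\cap\mathcal V_n=\mathcal D_n$, the projection $P_n$ maps $\mathcal V_{n+1}\ominus\mathcal D_{n+1}$ onto $\mathcal V_n\ominus\mathcal D_n$. Let $y^{(k)}$ be the component of $u_k$ orthogonal to $\mathcal D_k$, which is nonzero on $E$. For $n\ge k$ let $y^{(n+1)}$ be the shortest vector in $\mathcal V_{n+1}\ominus\mathcal D_{n+1}$ with $P_ny^{(n+1)}=y^{(n)}$. Then
\[
y^{(n)}=\sum_{j\le n}c_ju_j\perp\mathcal S_n,\qquad n\ge k,
\]
with scalar functions $c_j$ that do not depend on $n$. Shrink $E$, keeping its measure positive, so that each $c_j$ is bounded on $E$, and replace $c_j$ by $1_Ec_j$.

Consider the $\HH$-valued trigonometric polynomials $p$ that contain only powers $z^t$ with $t<-n$. If $g\in L^2(\HH)$ has values in $\mathcal V_n$ and is orthogonal to all the functions $P_np$, then $z^ng\in\mathcal A_n$, and so $g\perp y^{(n)}$. Hence there is such a polynomial $p_n$ with $\|P_np_n-y^{(n)}\|_2\le1/n$.

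Choose constants $1=\lambda_1\ge\lambda_2\ge\dots>0$ such that
\[
\sum_j\lambda_j(1+\|c_j\|_\infty^2)<\infty,\qquad\lambda_{n+1}\|p_n\|_2^2\to0,
\]
and take a Gaussian series with density $f=\sum_j\lambda_ju_ju_j^*$. Then
\[
\|f^{1/2}p_n-f^{1/2}y^{(n)}\|_2\le1/n+\lambda_{n+1}^{1/2}\|p_n\|_2\to0 .
\]
So $f^{1/2}p_n\in\mathcal M_{-n}$ converges to $\sum_j\lambda_j^{1/2}c_ju_j\ne0$. This limit lies in $\bigcap_n\mathcal M_n$, so the series is not regular.
\end{proof}

\subsection{Examples}\label{sse:ex}

\subsubsection{A regular process that violates (3)}
Let $(\xi_t^1,\xi_t^2)$ be an orthonormal white noise, and put
\begin{equation}\label{eq:ex}
X_t^1=\xi_t^1,\qquad X_t^2=2\xi_t^1+\xi_{t-1}^1+\xi_t^2 .
\end{equation}
This causal moving average is regular. Its density is $f=\Phi_0\Phi_0^*$, where
\[
\Phi_0=\begin{bmatrix}1&0\\2+z&1\end{bmatrix},\qquad\det f=1,\qquad\tr f=2+s,\quad s:=(2+z)(2+z^{-1}).
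\]
The discriminant $s(s+4)$ of the characteristic polynomial has a simple zero at $z=-1/2$. So neither eigenvalue is rational, and by the next proposition (3) fails. Note that the two eigenvalues are smooth, positive, and distinct on all of $T$.

\subsubsection{Sharpness of the tolerance}
Say that a rational density \emph{splits} if its characteristic polynomial is a product of linear factors over the field of rational functions of $z$.

\begin{pro}\label{pr:sharp}
Let $d<\infty$.
\begin{itemize}
\item[(a)] Let $\{\X_t\}$ be regular of rank $r$, with a rational density that does not split, and let $\eps:T\to[0,1]$. An inner $W$ satisfying \eqref{eq:comp} with $\kappa=1+\eps$ exists if and only if $\log\eps\in L^1$. In particular, (3) fails.
\item[(b)] Let $2\le r\le d$ and $q\ge1$. For Lebesgue almost all $b(0),\dots,b(q)\in\CC^{d\times r}$, the density $\Phi\Phi^*$ with $\Phi=\sum_{j=0}^qb(j)z^j$ does not split.
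\end{itemize}
\end{pro}

\begin{proof}
Being integrable, $f$ has no poles on $T$. We first show that if $fw=\mu w$ on $T$ with $0\ne w\in H^2$, then $\mu$ is rational. Using a nonzero coordinate of $w$, we write $\mu$ as a ratio of two $H^2$ functions. So $\mu$ is meromorphic in $D$, and the identity $\det(\mu I-f)=0$ extends from $T$ to $D$. Hence $\mu$ is bounded near $T$. Its boundary values are real, so by reflection it is meromorphic on the Riemann sphere, that is, rational.

The `if' part of (a) is in Theorem~\ref{th:main}. Suppose that $W$ exists although $\int\log\eps\,dm=-\infty$. Then $\|f-W\Lambda W^*\|\le\eps\lambda_1$, so each column satisfies $\|fw_j-\lambda_jw_j\|\le\eps\lambda_1$. The $2\times2$ minors of $[w_j,fw_j]$ are thus bounded by a constant times $\eps$. After multiplication by a common denominator of the entries of $f$ they are in $H^\infty$, so they vanish identically. Therefore $fw_j=\mu_jw_j$ with $\mu_j$ rational. No $\mu_j$ is identically zero, since $w_j$ lies in the range of $f$ by \eqref{eq:comp}. So $\mu_1,\dots,\mu_r$ are all the nonzero eigenvalues and $f$ splits, a contradiction.

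For (b), let $\Delta(z)$ be the discriminant of the characteristic polynomial of the $r\times r$ matrix $\Phi^*\Phi$, which has the same nonzero eigenvalues as $f$. With the even number $n=qr(r-1)$, the function $z^n\Delta$ is a polynomial of degree at most $2n$. Its coefficients are polynomials in the real and imaginary parts of the entries of the $b(j)$. If $f$ splits, then $z^n\Delta$ is the square of a polynomial.

Such squares form an algebraic set, namely the cone over the image of a projective space under the squaring map. So the parameters for which $f$ splits lie in a real algebraic set, and it suffices to find one point outside this set. Take $\Phi=\diag[\Phi_0,4,5,\dots,r+1]$, completed by zero rows (just $\Phi_0$ when $r=2$). Then $\Delta$ is $s(s+4)$ times a nonzero square, so it is not a square.
\end{proof}

\subsubsection{A non-regular process of infinite rank}
Let $\{\zeta_t\}$ be a scalar series with density $1_{[-1,1]}(\omega)$, which is singular. Let $\{\xi_t^j\}$, $j\ge1$, be an orthonormal white noise orthogonal to it. Define $\X_t\in\ell^2$ by $X_t^j=2^{-j/2}(\zeta_t+\xi_t^j)$. Then $f\ge\diag[2^{-j}]$. So (1) and (2) hold, and the closed range of $f$ is the constant space $\ell^2$. Nevertheless,
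\[
\frac1n\sum_{j\le n}2^{j/2}X_t^j\to\zeta_t
\]
in mean square. Hence $\zeta_0\in\bigcap_nH_n^-$, and the series is not regular. Thus for $r=\infty$ one cannot replace (3$'$) by the requirement that an inner function span the closed range.

\section{Low rank approximation}\label{se:low}

Let $\X_t=\int e^{it\omega}\,d\mathbf Z_\omega$ be the spectral representation. For a function $W_k$ with $k<\infty$ orthonormal columns put
\begin{equation}\label{eq:app}
\X_t^{(k)}:=\int e^{it\omega}\,\Pi_k\,d\mathbf Z_\omega,\qquad\Pi_k:=W_kW_k^* .
\end{equation}
The approximation has density $\Pi_kf\Pi_k$, and the error has density $e_k:=(I-\Pi_k)f(I-\Pi_k)$. Always $\tr e_k\ge\sum_{j>k}\lambda_j$, with equality for $W_k=[u_1,\dots,u_k]$. See Brillinger (1981, Chapter 9) and, for $d=\infty$, H\"ormann, Kidzi\'nski, and Hallin (2015).

Without (3), the optimal approximation can be singular. This happens for the series \eqref{eq:ex} with $k=1$. Indeed, the approximation has density $f_1=\lambda_1u_1u_1^*$. If it were not singular, some nonzero $y\in L^2$ parallel to $u_1$ would be orthogonal to all $z^tf_1^{1/2}x$ with $t<0$. Then $f_1^{1/2}y$ would be a nonzero $H^2$ eigenvector of $f$. By the proof of Proposition~\ref{pr:sharp}, $\lambda_1$ would be rational, which is false. We now show that an arbitrarily small relative loss restores regularity.

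\subsection{Approximation without assuming regularity}

\begin{pro}\label{pr:low}
Let $\{\X_t\}$ have a spectral density, let $1\le k<d\le\infty$, and assume that $\log\lambda_{k+1}\in L^1$. For every tolerance $\eps$ there is an inner $W_k$ such that the series \eqref{eq:app} is regular of rank $k$ and
\[
\tr e_k\le(1+\eps)\sum_{j>k}\lambda_j .
\]
\end{pro}

\begin{proof}
Apply Proposition~\ref{pr:rot} to $u_1,\dots,u_k$, with $\phi=I$ and with the tolerance $\delta=\eps\lambda_{k+1}/(4\tr f)$. Let $W_k$ have the columns $a_jQu_j$. Then $\Pi_k$ is within $2\delta$ of the projection onto the span of $u_1,\dots,u_k$. Hence
\[
\tr e_k=\tr\big((I-\Pi_k)f\big)\le\sum_{j>k}\lambda_j+2\delta\tr f,
\]
which gives the error bound. The eigenvalues of $W_k^*fW_k$ are at most $\lambda_1$ and at least $\lambda_k-2\delta\lambda_1\ge\lambda_k/2$. So $\Pi_kf\Pi_k$ satisfies (1), (2), and (3$'$), with the inner function $W_k$ and $\kappa=2\lambda_1/\lambda_k$.
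\end{proof}

\subsection{Approximation in the regular case}

For a regular series a single causal filter serves all ranks, and the errors are regular as well.

\begin{thm}\label{th:low}
Let $\{\X_t\}$ be regular of rank $r\le\infty$, and let $\eps$ be a tolerance. There is an inner $W$ with $r$ columns such that the following hold for every integer $1\le k<r$, where $W_k$ consists of the first $k$ columns of $W$.
\begin{itemize}
\item[(a)] $\{\X_t^{(k)}\}$ is regular of rank $k$, and $\{\X_t-\X_t^{(k)}\}$ is regular of rank $r-k$.
\item[(b)] For $j\le r-k$, the $j$th eigenvalue of $e_k$ lies between $\lambda_{k+j}$ and $(1+\eps)\lambda_{k+j}$. In particular,
\[
\E\|\X_t-\X_t^{(k)}\|^2\le\int(1+\eps)\sum_{j>k}\lambda_j\,dm .
\]
\item[(c)] The components $\mathbf V_t=\int e^{it\omega}W^*d\mathbf Z_\omega$ have a spectral density between $(1+\eps)^{-1}\Lambda$ and $(1+\eps)\Lambda$, and the causal filter $W$ recovers $\{\X_t\}$ from $\{\mathbf V_t\}$ exactly.
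\end{itemize}
\end{thm}

\begin{proof}
Take $W$ from Theorem~\ref{th:main} with $\kappa=1+\eps$. Compressing \eqref{eq:comp} by $\Pi_k$ and by $I-\Pi_k$, we see that $\Pi_kf\Pi_k$ and $e_k$ are within a factor $\kappa$ of
\[
\sum_{j\le k}\lambda_jw_jw_j^*\qquad\text{and}\qquad\sum_{j>k}\lambda_jw_jw_j^*,
\]
respectively. By the min-max principle, their eigenvalues are within a factor $\kappa$ of the corresponding $\lambda_j$. So both densities satisfy (1), (2), and (3$'$), with $\kappa^2$ in place of $\kappa$. This proves (a) and the upper bound in (b). The lower bound is the interlacing inequality for a compression to a subspace of codimension $k$.

Finally, \eqref{eq:comp} gives $\kappa^{-1}\Lambda\le W^*fW\le\kappa\Lambda$ and $(I-WW^*)f(I-WW^*)=0$. This proves (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{barclay} Barclay S. 2009. A solution to the Douglas--Rudin problem for matrix-valued functions. Proceedings of the London Mathematical Society 99: 757--786.

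\bibitem{bourgain} Bourgain J. 1986. A problem of Douglas and Rudin on factorization. Pacific Journal of Mathematics 121: 47--50.

\bibitem{brillinger} Brillinger DR. 1981. Time Series: Data Analysis and Theory. Expanded edition, Holden-Day.

\bibitem{devinatz} Devinatz A. 1961. The factorization of operator valued functions. Annals of Mathematics 73: 458--495.

\bibitem{douglasa} Douglas RG. 1966a. On factoring positive operator functions. Journal of Mathematics and Mechanics 16: 119--126.

\bibitem{douglasb} Douglas RG. 1966b. On majorization, factorization, and range inclusion of operators on Hilbert space. Proceedings of the American Mathematical Society 17: 413--415.

\bibitem{dr} Douglas RG and Rudin W. 1969. Approximation by inner functions. Pacific Journal of Mathematics 31: 313--320.

\bibitem{hl} Helson H and Lowdenslager D. 1961. Prediction theory and Fourier series in several variables, II. Acta Mathematica 106: 175--213.

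\bibitem{hkh} H\"ormann S, Kidzi\'nski \L, and Hallin M. 2015. Dynamic functional principal components. Journal of the Royal Statistical Society, Series B 77: 319--348.

\bibitem{kolmogorov} Kolmogorov AN. 1941. Stationary sequences in Hilbert space (in Russian). Moscow University Mathematics Bulletin 2(6): 1--40.

\bibitem{krt} Kumar P, Rastogi S, and Tripathi R. 2024. Douglas--Rudin approximation theorem for operator-valued functions on the unit ball of $\CC^d$. arXiv:2403.16401.

\bibitem{lax} Lax PD. 1963. On the regularity of spectral densities. Theory of Probability and its Applications 8: 316--319.

\bibitem{ms} Miamee AG and Salehi H. 1974. Necessary and sufficient conditions for factorability of nonnegative operator-valued functions on Banach space. Proceedings of the American Mathematical Society 46: 43--50.

\bibitem{nikolski} Nikolski N. 2019. Hardy Spaces. Cambridge University Press.

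\bibitem{rozanov67} Rozanov YA. 1967. Stationary Random Processes. Holden-Day.

\bibitem{rozanov77} Rozanov YA. 1977. Innovation Processes. Winston and Sons.

\bibitem{sz20} Szabados T. 2020. Regular multidimensional stationary time series. arXiv:2012.00725, whose numbering is used here. Journal version: Journal of Time Series Analysis 43 (2022): 263--284; corrigendum, doi:10.1111/jtsa.12670.

\bibitem{sz23} Szabados T. 2023. Factorization of a spectral density with smooth eigenvalues of a multidimensional stationary time series. arXiv:2302.13388.

\bibitem{wm} Wiener N and Masani P. 1957. The prediction theory of multivariate stochastic processes, I. The regularity condition. Acta Mathematica 98: 111--150.

\end{thebibliography}

\end{document}
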